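\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\Lyap}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{flushleft}
{\Large\bfseries Back to Convexity -- An Exact Criterion for Contraction of Natural Gradient Descent in Some Metric}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
This paper determines which objectives have a natural gradient flow that is contracting, or semi-contracting, in \emph{some} metric. Wensing and Slotine proved that contraction in the natural metric $G$ is equivalent to geodesic strong convexity in $G$. We obtain an equivalence in which the contraction metric is left free. For a $C^2$ objective $f$ with bounded trajectories and any $\alpha\ge0$, the flow contracts at rate $\alpha$ in some locally Lipschitz metric if and only if $\nabla^2 f+c\,|\nabla f|\,I\succeq\alpha G$ for some continuous function $c$. This condition says that $f$ is $\alpha$-convex for an affine connection with locally bounded coefficients. Minimizers may be degenerate and need not be isolated. The metric can always be taken complete and conformal to $G$, so that general Riemannian or Finsler metrics certify nothing more than a scalar weight does. The equivalence fails if Lipschitz metrics are replaced by $C^1$ metrics or by H\"older metrics. As consequences, semi-contraction for a coercive objective does not depend on the natural metric, it holds for every $C^3$ Polyak--\L ojasiewicz function, and it forces finite path length and $o(1/t)$ convergence of the cost, both for the flow and for its Euler discretization.

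\section{Introduction}

This paper studies the reach of contraction theory as a certificate of global convergence for gradient methods. Part of the motivation comes from over-parameterized learning, where costs are not convex and minimizers form continua. Strict contraction is impossible there, and the relevant property is semi-contraction: in a suitable metric, the distance between trajectories never grows. The question is when such a metric exists.

Several classes of non-convex functions are known to hide some convexity. Geodesically convex (g-convex) functions \cite{udriste} do so by definition. Boumal, Criscitiello and Rebjock \cite{BCR} recently proved that a $C^\infty$ function on a contractible manifold satisfying the Polyak--\L ojasiewicz (PL) inequality \cite{polyak} is g-convex in some complete metric, and Sontag \cite{sontag} extended this to weaker forms of gradient dominance. These results replace the metric, and with it the gradient flow. Wang and Ye \cite{WangYe} studied convexity with respect to smooth affine connections. They showed that positive semi-definiteness of the Hessian at the critical points is necessary, that positive semi-definiteness near the critical points is sufficient, and that neither condition is exact.

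Contraction theory \cite{LS98} keeps the flow fixed and searches for a metric in which to analyze it. The main theorem of Wensing and Slotine \cite[Thm.~1]{WS} states that natural gradient descent in a metric $G$ contracts at rate $\alpha$ \emph{in the same metric $G$} exactly when the objective is $\alpha$-strongly g-convex in $G$ (see also \cite{SPB}). They further showed that contraction in any other metric, or semi-contraction together with one bounded trajectory, still gives convergence to a global minimum \cite[Prop.~4, Thm.~2]{WS}. The objectives covered by this larger freedom were not identified. On the converse side, Giesl \cite{giesl} constructed contraction metrics on the basin of an exponentially stable equilibrium, with rates arbitrarily close to that of the linearization. That construction relies on exponential stability. To our knowledge, no criterion for semi-contraction was known that covers degenerate and non-isolated minimizers.

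Our contribution is such a criterion, valid at every rate $\alpha\ge0$ with no loss in the rate. We first extend the identity behind \cite[Thm.~1]{WS} from one metric to two, and deduce that contraction in any metric implies convexity for an explicit connection. We then prove the converse by constructing a metric. The construction uses the mean width of a forward trajectory, which Manselli and Pucci \cite{MP} used to bound the length of steepest descent curves of quasiconvex functions (see also \cite{DDDL,DDD}). Here it is regarded as a function of the initial condition. It turns out to be Lipschitz, and it supplies the weight in the metric.

Section~\ref{sec:main} states the main results and illustrates them with examples. Section~\ref{sec:apply} derives consequences for optimization, and Section~\ref{sec:concl} concludes. The construction of the metric is carried out in the Supporting Information.

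\section{Contraction of Natural Gradient Systems in an Arbitrary Metric}\label{sec:main}

Throughout, $\Omega\subseteq\R^n$ is nonempty, open and connected, $f:\Omega\to\R$ is $C^2$, and $G$ is a $C^\infty$ metric, that is, a field of symmetric positive definite matrices. We consider the natural gradient system \cite{amari}
\begin{equation}\label{eq:flow}
\dot x=h(x)=-G(x)^{-1}\nabla f(x),
\end{equation}
with Jacobian $A=\partial h/\partial x$, flow $\phi_t$, and set of equilibria $Z=\{\nabla f=0\}$. The Euclidean norm is written $|\cdot|$, and $B(p,R)$ is an open Euclidean ball. A trajectory is \emph{bounded} if it stays in a compact subset of $\Omega$ for all $t\ge0$. We call $f$ \emph{coercive} if its sublevel sets are compact, in which case all trajectories are bounded.

\begin{definition}[Admissible Contraction Metric]
A metric $M$ is \emph{admissible} if it is locally Lipschitz on $\Omega$ and $C^1$ on $\Omega\setminus Z$. Let $\dot M=\sum_ih_i\,\partial_iM$ off $Z$ and $\dot M=0$ on $Z$. System \eqref{eq:flow} \emph{contracts at rate $\alpha\ge0$} in $M$ if
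\begin{equation}\label{eq:contr}
Q_M:=\dot M+A\T M+MA\preceq-2\alpha M\qquad\text{on }\Omega.
\end{equation}
The case $\alpha=0$ is called \emph{semi-contraction}.
\end{definition}

All the metrics of \cite{WS} are admissible. A trajectory either is constant or avoids $Z$, so $\dot M$ is the ordinary time derivative of $M$ along every trajectory. Hence \eqref{eq:contr} has its usual meaning: $\phi_t$ multiplies the $M$-lengths of displacements and of paths by at most $e^{-\alpha t}$. For a scalar function $u$ of the same regularity as $M$,
\begin{equation}\label{eq:conformal}
Q_{e^{2u}M}=e^{2u}\,(Q_M+2\dot u\,M).
\end{equation}

\subsection{Relationship Between Contraction and Convexity for a Connection}

\begin{definition}[Convexity for a Connection]
A torsion-free connection is given by symmetric matrix fields $\Gamma^1,\dots,\Gamma^n$, its Christoffel symbols. The associated Hessian is
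\[
H_\Gamma=\nabla^2f-\sum_k(\partial_kf)\,\Gamma^k .
\]
We say that $f$ is \emph{$\alpha$-convex for $\Gamma$} if $H_\Gamma\succeq\alpha G$.
\end{definition}

We write $H$ for the Hessian associated with the Levi-Civita connection of $G$. Thus $H\succeq\alpha G$ is $\alpha$-strong g-convexity, and \cite[Thm.~1]{WS} rests on the identity $Q_G=-2H$. To extend it, let $g^k$ be the $k$-th column of $G^{-1}$, and define on symmetric matrices the operator
\[
\Lyap(X)=MG^{-1}X+XG^{-1}M .
\]

\begin{theorem}[Contraction in Any Metric Implies Convexity for a Connection]\label{thm:identity}
Let $M$ be admissible. Wherever $M$ is differentiable, the Lyapunov equations
\begin{equation}\label{eq:Gamma}
\Lyap(\Gamma^k)=-\sum_ig^k_i\,\partial_iM-\Big(\frac{\partial g^k}{\partial x}\Big)\T M-M\,\frac{\partial g^k}{\partial x}
\end{equation}
have unique symmetric solutions. Set $\Gamma^k=0$ at the remaining points. Then $\Gamma$ is locally bounded, depends only on $G$ and $M$, and satisfies
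\begin{equation}\label{eq:identity}
Q_M+2\alpha M=-\Lyap(H_\Gamma-\alpha G).
\end{equation}
If \eqref{eq:flow} contracts at rate $\alpha$ in $M$, then $f$ is $\alpha$-convex for $\Gamma$. For $M=G$, the connection $\Gamma$ is the Levi-Civita connection and \eqref{eq:identity} reduces to $Q_G=-2H$.
\end{theorem}

\begin{proof}
The matrix $P=MG^{-1}$ has positive eigenvalues, so $\Lyap$ is invertible, with
\[
\Lyap^{-1}(Y)=\int_0^\infty e^{-sP}\,Y\,e^{-sP\T}ds .
\]
This inverse is continuous in $x$ and preserves positive semi-definiteness. The derivatives of $M$ are locally bounded, hence so is $\Gamma$. From $h=-\sum_k(\partial_kf)g^k$ we obtain
\begin{equation}\label{eq:A}
A=-G^{-1}\nabla^2f-\sum_k(\partial_kf)\frac{\partial g^k}{\partial x},
\end{equation}
and, off $Z$, $\dot M=-\sum_k(\partial_kf)\sum_ig^k_i\partial_iM$. Therefore $Q_M=-\Lyap(\nabla^2f)+\sum_k(\partial_kf)\Lyap(\Gamma^k)$. This also holds on $Z$, where the sum and $\dot M$ both vanish. Since $\Lyap(G)=2M$, we get \eqref{eq:identity}. Applying $\Lyap^{-1}$ shows that \eqref{eq:contr} implies $H_\Gamma\succeq\alpha G$.

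If $M=G$, then $\Lyap(X)=2X$ and $G\,\partial_jg^k=-(\partial_jG)g^k$. So \eqref{eq:Gamma} reads $\Gamma^k_{ij}=\frac12\sum_lg^k_l(\partial_iG_{jl}+\partial_jG_{il}-\partial_lG_{ij})$.
\end{proof}

\begin{remark}
For $C^1$ metrics the same computation applies to a time-varying objective. For a \emph{fixed} $M\ne G$, convexity for $\Gamma$ need not imply contraction in $M$. Indeed, $G=I$ and a constant $M$ give $\Gamma=0$, while $M\nabla^2f+\nabla^2fM$ can be indefinite for a convex quadratic. A converse must therefore produce a new metric.
\end{remark}

\subsection{Relationship Between Contraction and Convexity up to Slope}

Hessians for different connections differ by terms proportional to $\nabla f$. This suggests a condition that refers to no connection at all.

\begin{definition}[Convexity up to Slope]
The function $f$ is \emph{$\alpha$-convex up to slope} if, for some continuous $c:\Omega\to[0,\infty)$,
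\begin{equation}\label{eq:slope}
\nabla^2f(x)+c(x)\,|\nabla f(x)|\,I\ \succeq\ \alpha\,G(x)\qquad\forall x\in\Omega .
\end{equation}
When $\alpha=0$ we say that $f$ is \emph{convex up to slope}.
\end{definition}

By a partition of unity, it is enough that \eqref{eq:slope} hold near each point with some constant $c$. This is automatic where $\nabla f\neq0$, so the condition only needs to be checked near critical points. It is equivalent to the existence of a continuous $c_1\ge0$ with
\begin{equation}\label{eq:slopeH}
H\succeq(\alpha-c_1|h|)\,G .
\end{equation}

\begin{theorem}[Equivalence Between Convexity up to Slope and Contraction in Some Metric]\label{thm:main}
Let $\alpha\ge0$, and assume that all trajectories of \eqref{eq:flow} are bounded. The following are equivalent.
\begin{enumerate}
\item[(a)] The system contracts at rate $\alpha$ in some admissible metric.
\item[(b)] $f$ is $\alpha$-convex up to slope.
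\item[(c)] $f$ is $\alpha$-convex for some torsion-free connection with locally bounded symbols.
\item[(d)] The system contracts at rate $\alpha$ in some locally Lipschitz Finsler metric. That is, some locally Lipschitz $F:\Omega\times\R^n\to\R$, positive for $v\neq0$ and positively homogeneous of degree one in $v$, satisfies
\[
F\big(\phi_t(x),D\phi_t(x)v\big)\le e^{-\alpha t}F(x,v)\qquad\forall x,\ \forall v,\ \forall t\ge0 .
\]
\item[(e)] The system contracts at rate $\alpha$ in a complete metric $e^{2u}G$, where $u$ is locally Lipschitz on $\Omega$ and $C^\infty$ on $\Omega\setminus Z$.
\end{enumerate}
Boundedness is used only in proving (b)$\Rightarrow$(e).
\end{theorem}

By \eqref{eq:slopeH}, displacements can grow only at a rate proportional to the speed of the flow. By \eqref{eq:conformal}, this growth is cancelled by a weight $u$ that decreases in proportion to the distance travelled. The existence of a \emph{Lipschitz} weight of this kind is the core of the theorem, and is proved in the Supporting Information.

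\begin{proposition}[A Lipschitz Function that Dominates Path Length]\label{prop:potential}
Assume that $f$ is convex up to slope and that all trajectories are bounded. For any continuous functions $c_1\ge0$ and $b$ on $\Omega$, there is a function $u$, locally Lipschitz on $\Omega$ and $C^\infty$ on $\Omega\setminus Z$, such that
\[
u\ge b\qquad\text{and}\qquad\dot u\le-c_1|h| .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (e)$\Rightarrow$(a). Theorem~\ref{thm:identity} gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) because $\sum_k(\partial_kf)\Gamma^k=O(|\nabla f|)$ locally. Taking $F=(v\T Mv)^{1/2}$ gives (a)$\Rightarrow$(d).

(d)$\Rightarrow$(b). Let $x$ range over a compact set. Let $\lambda$ be the smallest eigenvalue of $G^{-1}\nabla^2f$ at $x$, with unit eigenvector $v$, so that $\nabla^2f(x)\succeq\lambda G(x)$. By \eqref{eq:A}, $Av=-\lambda v+O(|\nabla f(x)|)$. As $t\downarrow0$, the pair $(\phi_t(x),D\phi_t(x)v)$ is therefore within $t\,O(|\nabla f(x)|)+o(t)$ of $(x,(1-\lambda t)v)$. Hence
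\[
(1-\lambda t)F(x,v)-Ct\,|\nabla f(x)|-o(t)\le e^{-\alpha t}F(x,v),
\]
with $C$ depending only on the compact set. This gives $\lambda\ge\alpha-C|\nabla f(x)|/F(x,v)$, and $F(x,v)$ has a positive lower bound by compactness.

(b)$\Rightarrow$(e). Take $c_1$ from \eqref{eq:slopeH}, and take $b$ such that $e^{2b}G$ dominates some complete metric on $\Omega$. Let $u$ be given by Proposition~\ref{prop:potential}. Then $M=e^{2u}G$ is complete, and \eqref{eq:conformal} together with $Q_G=-2H$ gives
\[
Q_M+2\alpha M=-2e^{2u}\,(H-\alpha G-\dot u\,G)\preceq0 .\qedhere
\]
\end{proof}

\begin{remark}
Semi-contraction in a complete metric and \emph{one} bounded trajectory already make all trajectories bounded. Indeed, a path issuing from that trajectory never lengthens under the flow, and closed bounded sets are compact by the Hopf--Rinow theorem. For complete admissible metrics, the hypotheses of \cite[Thm.~2]{WS} thus hold if and only if $f$ is convex up to slope and all trajectories are bounded.
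\end{remark}

\begin{remark}
Condition (d) is a form of the differential Lyapunov condition of Forni and Sepulchre \cite{FS}. It includes state-dependent weighted $\ell_1$ and $\ell_\infty$ norms. By the theorem, every rate that such a norm certifies for \eqref{eq:flow} is certified by a scalar multiple of $G$.
\end{remark}

For positive rates and smooth objectives, the criterion simplifies and the metric can be made smooth everywhere. The next result is also proved in the Supporting Information. It shows that, for natural gradient systems, the limiting rate in \cite{giesl} is attained.

\begin{proposition}[Smooth Metrics at the Optimal Rate]\label{prop:smooth}
Let $f$ be $C^\infty$, let $\alpha>0$, and assume that all trajectories are bounded. Then \eqref{eq:flow} contracts at rate $\alpha$ in some complete $C^\infty$ metric if and only if $\nabla^2f(p)\succeq\alpha G(p)$ for every $p\in Z$.
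\end{proposition}

\subsection{Examples}

The PL inequality and contraction appear in \cite{WS} as two separate routes to global convergence. The first is in fact a special case of semi-contraction.

\begin{example}[PL Functions]
Let $\Omega=\R^n$ and $G=I$. Suppose that $f$ has a locally Lipschitz Hessian and that $|\nabla f|^2\ge\mu(f-f^*)$, where $f^*=\inf f$ and $\mu>0$. Along a nonconstant trajectory, $\frac{d}{dt}\sqrt{f-f^*}\le-\frac{\sqrt\mu}{2}|\dot x|$. This gives the classical bound $2\sqrt{(f(x)-f^*)/\mu}\le2|\nabla f(x)|/\mu$ on the length of the trajectory from $x$. Its limit $z$ is a minimizer, so $\nabla^2f(z)\succeq0$. For $x$ in a compact set, and a Lipschitz constant $L$ of $\nabla^2f$ on a large enough ball,
\[
\nabla^2f(x)\succeq-L|x-z|\,I\succeq-\frac{2L}{\mu}|\nabla f(x)|\,I .
\]
Hence the Euclidean gradient flow of $f$ is semi-contracting in a complete metric $e^{2u}I$. Combining \cite{BCR} with \cite[Thm.~1]{WS} gives semi-contraction of a different flow, namely natural gradient descent in the metric built in \cite{BCR}.
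\end{example}

\begin{example}[Over-Parameterized Models]\label{ex:over}
Let $f=\ell\circ\Phi$, where the model $\Phi:\Omega\to\R^m$ and the convex loss $\ell$ are $C^2$. Suppose that $J=\partial\Phi/\partial x$ has rank $m$ at $p$. Near $p$ we have $|\nabla\ell(\Phi)|\le C|J\T\nabla\ell(\Phi)|=C|\nabla f|$, and so
\[
\nabla^2f=J\T\nabla^2\ell\,J+\sum_i(\partial_i\ell)\nabla^2\Phi_i\succeq-C'|\nabla f|\,I .
\]
No growth condition on $\ell$ is needed, and the PL inequality may fail.
\end{example}

The criterion also proves that a search for a metric must fail.

\begin{example}[Global Convergence Without a Metric]
Let $f$ be a homogeneous polynomial of degree $d\ge2$. At the point $sx$, its Hessian scales as $s^{d-2}$ and its gradient as $s^{d-1}$. Letting $s\downarrow0$ shows that $f$ is convex up to slope only if it is convex. For instance,
\[
f(x)=x_1^4+x_2^4+8x_1^2x_2^2
\]
is coercive and has the origin as its only critical point, so every natural gradient flow converges to the global minimum. Its Hessian at $(1,1)$ has the eigenvalue $-4$. Whatever $G$ is chosen, the flow is therefore not semi-contracting in any admissible or locally Lipschitz Finsler metric.
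\end{example}

\begin{example}[Lipschitz Regularity Is Sharp]\label{ex:sharp}
Let $\Omega=\R$, $G=1$ and $0<\beta\le1$, and define $f$ by
\[
f'(x)=e^{-|x|^\beta}g(x),\qquad g(x)=\int_0^xe^{-1/s^2}\sin^2(1/s)\,ds .
\]
The function $g$ is smooth, odd, increasing, and flat at $0$. Hence $f$ is $C^\infty$ and all trajectories tend to $0$. For $M=m^2$ with $m>0$ we have $Q_M=-2m\,(mf')'$, so the system is semi-contracting for $m=e^{|x|^\beta}$. On the other hand, $g'$ vanishes at $\pm x_k$, where $x_k=1/(k\pi)$. Every semi-contraction metric must therefore satisfy
\[
\frac{m'}{m}(x_k)\ge\beta x_k^{\beta-1},\qquad\frac{m'}{m}(-x_k)\le-\beta x_k^{\beta-1}.
\]
For $\beta=1$, the conditions of Theorem~\ref{thm:main} hold with $\alpha=0$, but no $C^1$ metric exists. For $\beta<1$, a locally $\beta$-H\"older metric exists but no admissible one does, so (b) fails.
\end{example}

\section{Applying the Criterion to Optimization}\label{sec:apply}

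\subsection{Changes of Natural Metric and Basins of Attraction}

For $\alpha=0$, condition \eqref{eq:slope} does not involve $G$. Theorem~\ref{thm:main} thus gives the following.

\begin{corollary}[Independence of the Natural Metric]
Let $f$ be coercive. If natural gradient descent on $f$ is semi-contracting in some admissible metric for one choice of $G$, then this is so for every choice of $G$. In particular, if $f$ is g-convex in some smooth metric, then ordinary gradient descent on $f$ is semi-contracting in a complete metric $e^{2u}I$.
\end{corollary}

Wensing and Slotine suggest that semi-contraction regions could fill entire saddle-free basins of a network, with metrics that become singular at the boundary \cite[Sec.~2.5]{WS}. The next result provides such metrics for training dynamics. It applies, for instance, to all full-rank critical points in Example~\ref{ex:over}.

\begin{corollary}[Semi-Contraction on Entire Basins]
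Let $f$ be any $C^2$ function. Let $Z_0$ be the set of critical points near which $\nabla^2f\succeq-c|\nabla f|I$ for some constant $c$, and let $\Omega_0$ be the set of points whose trajectories converge to a point of $Z_0$. Then $\Omega_0$ is open, and on each of its components \eqref{eq:flow} is semi-contracting in a complete admissible metric $e^{2u}G$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:local}, trajectories starting near $p\in Z_0$ are short. They thus converge to critical points near $p$, which belong to $Z_0$. Continuity of the flow then shows that $\Omega_0$ is open. Each component contains the closures of its forward trajectories, and its critical points lie in $Z_0$. Apply Theorem~\ref{thm:main} to each component.
\end{proof}

\subsection{Convergence Rates in Continuous and Discrete Time}

Under semi-contraction, \cite[Thm.~2]{WS} gives convergence without a rate. The criterion recovers the asymptotic rates familiar from convex optimization.

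\begin{corollary}[Rates Under Semi-Contraction]\label{cor:rates}
Assume that \eqref{eq:flow} is semi-contracting in some admissible metric and that all trajectories are bounded.
\begin{enumerate}
\item[(i)] $Z$ is the set of global minimizers, with value $f^*$. Every trajectory has finite length, and $\phi_\infty=\lim_{t\to\infty}\phi_t$ is a locally Lipschitz retraction of $\Omega$ onto $Z$.
\item[(ii)] Every trajectory satisfies $f(x(t))-f^*=o(1/t)$ and $|\nabla f(x(t))|=o(1/t)$.
\item[(iii)] For each compact $E\subset\Omega$ there is $\tau_0>0$ with the following property. For $x_0\in E$ and $0<\tau\le\tau_0$, the iterates $x_{k+1}=x_k+\tau h(x_k)$ converge to a global minimizer, $f(x_k)-f^*=o(1/k)$, and $\sum_k|x_{k+1}-x_k|$ is bounded independently of $x_0$ and $\tau$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $f$ is convex up to slope.

(i) Lemma~\ref{lem:global} gives the statements on length and on $\phi_\infty$. By Lemma~\ref{lem:first}, $f$ is locally constant on $Z$. Hence $f\circ\phi_\infty$ is a constant $f^*$ on the connected set $\Omega$, and $f\ge f\circ\phi_\infty=f^*$.

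(ii) Let $e=f-f^*$, and let $p$ be the limit of a nonconstant trajectory. Lemma~\ref{lem:first} with $y=p$ gives
\begin{equation}\label{eq:gap}
e(x)\le2\,|\nabla f(x)|\,|x-p|\qquad\text{near }p .
\end{equation}
Along the trajectory $\dot e\le-\epsilon|\nabla f|^2$ for some $\epsilon>0$. For large $t$, therefore, $\frac{d}{dt}(1/e)\ge\epsilon/(4|x(t)-p|^2)\to\infty$, and so $e=o(1/t)$. Since $h(x(t))$ solves the variational equation, $h\T Mh$ is nonincreasing in the semi-contraction metric $M$. Thus $t|\nabla f(x(t))|^2\le C\int_{t/2}^t(-\dot e)\,ds\le Ce(x(t/2))=o(1/t)$.

(iii) Take $u$ from Proposition~\ref{prop:potential}, with $c_1=1$ and with $b\ge0$ having compact sublevel sets. Then $E'=\{u\le\max_Eu\}$ is compact, and $u$, $h$ and $\nabla f$ are Lipschitz on a compact neighborhood of $E'$. For $x\in E'$ and $0\le s\le\tau$ small, Gr\"onwall's inequality gives $|h(\phi_s(x))-h(x)|\le Cs|h(x)|$. Hence $|x+\tau h(x)-\phi_\tau(x)|\le C\tau^2|h(x)|$, and for $\tau$ small enough, uniformly on $E'$,
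\[
u(x+\tau h(x))\le u(x)-\int_0^\tau|h(\phi_s(x))|\,ds+C'\tau^2|h(x)|\le u(x)-\frac\tau2|h(x)| .
\]
The iterates therefore stay in $E'$ and have total length at most $2\max_Eu$. Their limit $p$ satisfies $h(p)=0$. After decreasing $\tau_0$, Taylor's formula gives $e(x_{k+1})\le e(x_k)-\epsilon\tau|\nabla f(x_k)|^2$ for some $\epsilon>0$. Unless the iteration stops at a minimizer, \eqref{eq:gap} yields, for large $k$,
\[
\frac1{e(x_{k+1})}-\frac1{e(x_k)}\ge\frac{\epsilon\tau}{4|x_k-p|^2}\to\infty .\qedhere
\]
\end{proof}

\subsection{Recovering G-Convexity}

The connection in Theorem~\ref{thm:main}(c) need not be a Levi-Civita connection. Riemannian convexity can nevertheless be restored by a monotone rescaling of the cost, as in Fenchel's treatment of functions with convex sublevel sets \cite{fenchel}. Geodesics below are locally shortest curves with constant speed.

\begin{corollary}[Semi-Contraction Implies G-Convexity After Rescaling]
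Let $f$ be coercive, and let \eqref{eq:flow} be semi-contracting in some admissible metric. Then there are a complete admissible semi-contraction metric $M=e^{2u}G$ and a continuous function $\psi$ on $[f^*,\infty)$, smooth with $\psi'>0$ on $(f^*,\infty)$, such that $\psi\circ f$ is convex along every geodesic of $M$.
\end{corollary}

\begin{proof}
Construct $u$ as in the proof of (b)$\Rightarrow$(e), with $c_1+1$ in place of $c_1$. Off $Z$, the formula for a conformal change of metric shows that the Riemannian Hessian $H^M$ of $f$ in $M$ satisfies
\begin{align*}
v\T H^Mv&=v\T Hv-\dot u\,v\T Gv-2(\nabla u\T v)(\nabla f\T v)\\
&\ge|h|\,v\T Gv-2(\nabla u\T v)(\nabla f\T v)\ \ge\ -\frac{\nabla u\T G^{-1}\nabla u}{|h|}\,(\nabla f\T v)^2 .
\end{align*}
The preimage under $f$ of a compact subset of $(f^*,\infty)$ is compact and misses $Z$. So the last fraction is at most $k(f(x))$ for some smooth $k\ge0$ on $(f^*,\infty)$. Let $\psi'(s)=\exp\int_{f^*+1}^sk$. Then $\psi'$ is bounded near $f^*$, so $\psi$ extends continuously to $f^*$. Off $Z$, the Hessian of $\psi\circ f$ is $\psi'(f)\,(H^M+k(f)\nabla f\nabla f\T)\succeq0$.

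Along a geodesic, $\psi\circ f-\psi(f^*)$ is thus continuous, nonnegative, and convex on every interval where it is positive. Such a function is convex. Otherwise it would exceed one of its chords on an open interval, with equality at the ends, while being positive and hence convex on that interval.
\end{proof}

Off $Z$, natural gradient descent on $\psi\circ f$ in $M$ has vector field $\psi'(f)e^{-2u}h$. Up to a state-dependent learning rate, every coercive semi-contracting natural gradient system is therefore natural gradient descent on a g-convex function.

\section{Conclusions}\label{sec:concl}

Contraction in the natural metric is g-convexity \cite{WS}. This paper has shown that, for bounded trajectories, contraction in some metric is convexity up to slope. The criterion is local, preserves the rate, and replaces the search for a matrix field by an inequality near the critical points.

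Two questions are left open. For $\alpha=0$ we have not characterized the objectives that admit a metric which is smooth across $Z$. By Example~\ref{ex:sharp} they form a strictly smaller class, and by Theorem~\ref{thm:identity} they are convex for a smooth connection. Also, the constants in our construction grow rapidly with the dimension, and we have not determined the best conditioning of the metric.

\section*{Supporting Information}

\paragraph*{Proof of Proposition~\ref{prop:potential}}
Three lemmas come first. The first integrates \eqref{eq:slope} into a first-order inequality, of the type that defines the $\varphi$-convex functions of \cite{DMT}.

\begin{lemma}\label{lem:first}
Suppose that $\nabla^2f\succeq-c|\nabla f|I$ on $\overline{B(p,2R)}\subset\Omega$, where $c>0$ is constant and $4cR\le1$. Then, for $x,y\in B(p,R)$,
\[
f(y)\ge f(x)+\nabla f(x)\T(y-x)-2c\,|\nabla f(x)|\,|y-x|^2 .
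\]
\end{lemma}

\begin{proof}
We bend the segment from $x$ to $y$ so that $f$ is almost convex along it. Put $d=|y-x|$ and $a=4cd^2$, so that $a\le2d\le4R$. For $\epsilon>0$ let $\nu=\nabla f/(|\nabla f|+\epsilon)$. Given a continuous $\gamma:[0,1]\to\overline{B(p,2R)}$, let $\tilde\gamma$ solve
\[
\tilde\gamma''=a\,\nu(\gamma),\qquad\tilde\gamma(0)=x,\quad\tilde\gamma(1)=y .
\]
Since $|\tilde\gamma''|\le a$,
\[
|\tilde\gamma(s)-(1-s)x-sy|\le a/8\le R/2,\qquad|\tilde\gamma'(s)-(y-x)|\le a/2\le d .
\]
The continuous map $\gamma\mapsto\tilde\gamma$ thus sends the closed convex set $C([0,1],\overline{B(p,2R)})$ into a compact subset of itself. By Schauder's theorem it has a fixed point $\gamma$. As $|\gamma'|\le2d$,
\[
(f\circ\gamma)''\ge-4cd^2|\nabla f|+\frac{a\,|\nabla f|^2}{|\nabla f|+\epsilon}\ge-a\epsilon .
\]
Hence $f(y)\ge f(x)+\nabla f(x)\T\gamma'(0)-a\epsilon/2$. Use $|\gamma'(0)-(y-x)|\le2cd^2$ and let $\epsilon\to0$.
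\end{proof}

Let $\sigma$ be the uniform probability measure on the unit sphere. For a nonempty bounded set $E\subset\R^n$, let
\[
w(E)=\int\sup_{y\in E}\theta\T y\ d\sigma(\theta),
\]
which is half its mean width. The functional $w$ is monotone under inclusion and $1$-Lipschitz for the Hausdorff distance, and $0\le w(E)\le\sup_{y\in E}|y-z|$ for every $z$. With $e$ any unit vector, define the dimensional constants
\[
\rho=\frac1{\sqrt{2n+2}},\qquad\kappa=\frac\rho2\,\sigma\{\theta:|\theta+e|\le\rho/2\},\qquad K=\frac2\kappa,\qquad\eta=\frac1{4nK}.
\]
Step 2 below adapts the mean width argument of \cite{MP,DDDL} and the Carath\'eodory argument of \cite[Lemma~3.1]{DDD}.

\begin{lemma}\label{lem:local}
Let $p\in Z$, suppose that $\nabla^2f\succeq-c|\nabla f|I$ near $p$, and set
\[
W_p(x)=w\big(\{G(p)^{1/2}\phi_t(x):t\ge0\}\big).
\]
There are a neighborhood $U_p$ of $p$ and a constant $C$ such that, for $x\in U_p$, the trajectory from $x$ exists for all $t\ge0$, has length at most $C|x-p|$, and satisfies
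\[
W_p(x)-W_p(\phi_t(x))\ge\frac1C\int_0^t|h(\phi_s(x))|\,ds\qquad\forall t\ge0 .
\]
\end{lemma}

\begin{proof}
A linear change of variables preserves the form of \eqref{eq:flow}, and preserves the hypothesis up to the value of $c$. So we may assume $G(p)=I$.

\emph{Step 1: distances to lower points.} Choose $R$ so small that Lemma~\ref{lem:first} applies, $16cR\le\eta$, and $\|G-I\|\le\eta/2$ on $B=B(p,R)$. That lemma gives $f\ge f(p)$ on $B$. For $x,y\in B$ with $f(y)\le f(x)$, it also gives
\[
\nabla f(x)\T(y-x)\le4cR\,|\nabla f(x)|\,|y-x|\le\tfrac\eta2\,|h(x)|\,|y-x| .
\]
Since $h=-\nabla f+(I-G)h$, it follows that $h(x)\T(y-x)\ge-\eta|h(x)||y-x|$.

Let $x:[0,\ell]\to B$ be an arc of a nonconstant trajectory, parameterized by arc length. It is a $C^1$ curve along which $f$ strictly decreases. The last inequality says that $|y-x(\cdot)|$ has derivative at most $\eta$ as long as $f(y)<f(x(\cdot))$. Hence
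\begin{equation}\label{eq:dist}
|y-x(s)|\le|y-x(r)|+\eta(s-r)\qquad\text{if }r\le s,\ y\in B,\ f(y)\le f(x(s)).
\end{equation}
Call a closed subinterval of $[0,\ell]$ \emph{$k$-good} if $t-s\le k|x(t)-x(s)|$ for all $s\le t$ in it.

\emph{Step 2: a $2K$-good interval $[a,b]$ is $K$-good, and satisfies}
\begin{equation}\label{eq:width}
w(x[s,b])-w(x[t,b])\ge\kappa\,(t-s)\qquad(a\le s\le t\le b).
\end{equation}
Fix $r\in(a,b)$. For $s\in(r,b]$ write $x(s)-x(r)=d_s\xi_s$, with $d_s>0$ and $|\xi_s|=1$. Let $\lambda=2K\eta=1/(2n)$. For $r<s<t\le b$, inequality \eqref{eq:dist} with $y=x(t)$ gives $|x(t)-x(s)|\le d_t+\lambda d_s$. Therefore
\[
2d_sd_t\,\xi_s\T\xi_t\ge d_s^2+d_t^2-(d_t+\lambda d_s)^2\ge-2\lambda d_sd_t,
\]
that is, $\xi_s\T\xi_t\ge-\lambda$. By Carath\'eodory's theorem, any point of the convex hull of the $\xi_s$ is a convex combination of $n+1$ of them, with weights $\mu_i$. Its squared norm is at least
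\[
(1+\lambda)\sum_i\mu_i^2-\lambda\ge\frac{1+\lambda}{n+1}-\lambda=\rho^2 .
\]
Normalizing the point of the closed convex hull nearest to the origin gives a unit vector $e$ with $e\T\xi_s\ge\rho$ for all $s$. Letting $s\downarrow r$ gives $e\T x'(r)\ge\rho$ as well.

Let $|\theta+e|\le\rho/2$. Then $\theta\T\xi_s<0$, so the supremum of $\theta\T y$ over $x[r,b]$ equals $\theta\T x(r)$. The supremum over $x[r-\delta,b]$ is at least
\[
\theta\T x(r-\delta)\ge\theta\T x(r)+\rho\delta/2-o(\delta),
\]
uniformly in $\theta$. For all other $\theta$, enlarging the arc does not decrease the supremum. Thus $w(x[r-\delta,b])-w(x[r,b])\ge\kappa\delta-o(\delta)$. The nonincreasing function $r\mapsto w(x[r,b])$ therefore has derivative at most $-\kappa$ almost everywhere, which proves \eqref{eq:width}. By \eqref{eq:width} and \eqref{eq:dist},
\[
\kappa(b-a)\le w(x[a,b])\le\max_{a\le s\le b}|x(b)-x(s)|\le|x(b)-x(a)|+\eta(b-a).
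\]
Since $\eta\le\kappa/2$, we get $b-a\le K|x(b)-x(a)|$. The same argument applies to every subinterval, so $[a,b]$ is $K$-good.

\emph{Step 3: $[0,\ell]$ is $K$-good.} Since $K\ge2$ and $x'$ is uniformly continuous, there is $L>0$ such that all intervals of length at most $L$ are $K$-good. For any such $L$, if $L\le t-s\le(1+\frac1{4K})L$, then
\[
|x(t)-x(s)|\ge\frac LK-\frac L{4K}\ge\frac{t-s}{2K}.
\]
So all intervals of length at most $(1+\frac1{4K})L$ are $2K$-good, hence $K$-good by Step 2. Finitely many repetitions reach $\ell$.

\emph{Step 4: conclusion.} Step 3 and \eqref{eq:dist} with $y=p$ give $\ell\le K(2|x(0)-p|+\eta\ell)$. Since $K\eta\le1/4$,
\[
\ell\le3K|x(0)-p|,\qquad|x(\ell)-p|\le\tfrac74|x(0)-p| .
\]
A trajectory starting in $U_p=B(p,R/2)$ therefore never leaves $B(p,7R/8)$, and its total length is at most $3K|x(0)-p|$. Letting $b$ increase to the total length in \eqref{eq:width} gives the inequality for $W_p$. For constant trajectories there is nothing to prove.
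\end{proof}

\begin{lemma}\label{lem:global}
Assume that $f$ is convex up to slope and that all trajectories are bounded. Then the trajectory from any $x_0$ has finite length and converges to a point $\phi_\infty(x_0)\in Z$. For every neighborhood $N$ of this point, there are a closed ball $V$ centered at $x_0$ and a time $T$ such that
\begin{enumerate}
\item[(i)] $\phi_t(V)\subset N$ for $t\ge T$;
\item[(ii)] the sets $\phi_t(V)$, $t\ge0$, lie in one compact subset of $\Omega$;
\item[(iii)] the maps $\phi_t$, $0\le t\le\infty$, have a common Lipschitz constant on $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f$ is bounded along the trajectory, $\int_0^\infty h\T Gh\,dt<\infty$. So the trajectory has an accumulation point $p\in Z$. Given a small $r>0$, choose $T$ with $\phi_T(x_0)\in B(p,r)\subset U_p$, and then $V$ with $\phi_T(V)\subset B(p,r)$. By Lemma~\ref{lem:local}, trajectories from $V$ travel a distance at most $Cr$ after time $T$. In particular, the trajectory from $x_0$ has finite length and converges to $p$. For $r$ small we obtain (i), (ii), and a common bound $\Lambda$ on the lengths of the trajectories from $V$.

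By $Q_G=-2H$ and \eqref{eq:slopeH}, a solution $\delta x$ of the variational equation satisfies
\[
\frac d{dt}\,(\delta x\T G\,\delta x)\le2c_1|h|\,(\delta x\T G\,\delta x).
\]
Its $G$-norm thus grows by a factor at most $\exp(\Lambda\max c_1)$, where the maximum is over the compact set in (ii). Hence $D\phi_t$ is bounded on $V$ uniformly in $t$. This gives (iii) for finite $t$, and then for $t=\infty$ in the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
For a locally Lipschitz function $v$, write $\dot v(x)=\limsup_{t\downarrow0}[v(\phi_t(x))-v(x)]/t$. This derivative is subadditive in $v$, and equals $\nabla v\T h$ wherever $v$ is differentiable. Let $q=(c_1+1)|h|$. We first build a locally Lipschitz $v\ge b+1$ with $\dot v\le-q$, and then smooth it.

\emph{Near the equilibria.} For each $p\in Z$, the function $W_p$ is defined on all of $\Omega$, is nonnegative, and is nonincreasing along trajectories. It is locally Lipschitz by Lemma~\ref{lem:global}(iii), because
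\[
|W_p(x)-W_p(y)|\le\|G(p)^{1/2}\|\,\sup_{t\ge0}|\phi_t(x)-\phi_t(y)| .
\]
Take $U_p$ open and relatively compact in $\Omega$. By Lemma~\ref{lem:local}, after multiplying $W_p$ by a positive constant, we have $\dot W_p\le-q$ on $U_p$. Let $\{\omega_j\}$ be a smooth partition of unity on $\bigcup_pU_p$, with locally finite compact supports $\supp\omega_j\subset U_{p_j}$. Set
\[
v_1(x)=\sum_j\omega_j(\phi_\infty(x))\,W_{p_j}(x).
\]
Since $\phi_\infty:\Omega\to Z$ is locally Lipschitz, the sum is locally finite, and $v_1\ge0$ is locally Lipschitz. The weights are constant along trajectories, so
\[
\dot v_1\le\sum_j\omega_j(\phi_\infty)\,\dot W_{p_j}\le0 .
\]
Let $z\in Z$. If $x$ is close to $z$, then $\phi_\infty(x)$ is close to $\phi_\infty(z)=z$. So only the finitely many $j$ with $z\in\supp\omega_j$ contribute, and $x\in U_{p_j}$ for each of them. Hence $\dot v_1\le-q$ on an open neighborhood $N$ of $Z$.

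\emph{Away from the equilibria.} We integrate along the flow, as in converse Lyapunov theory and in \cite{giesl}. Choose a smooth $\chi\ge0$ that vanishes on a neighborhood of $Z$ and satisfies $\chi\ge q$ outside $N$. Let
\begin{equation}\label{eq:v2}
v_2(x)=\int_0^\infty\chi(\phi_t(x))\,dt .
\end{equation}
By Lemma~\ref{lem:global}(i), the integral locally extends over a fixed finite interval. So $v_2\ge0$ is $C^1$, and $\dot v_2=-\chi$.

\emph{The lower bound.} Choose a smooth $\tilde b\ge b+1$, and let $v_3(x)=\sup_{t\ge0}\tilde b(\phi_t(x))$. This function is locally Lipschitz by Lemma~\ref{lem:global}(ii) and (iii), and $\dot v_3\le0$. Then $v=v_1+v_2+v_3$ satisfies $v\ge b+1$ and $\dot v\le-q$.

\emph{Smoothing.} This step is standard \cite{wilson}, but we must keep the Lipschitz property across $Z$. Let $\{\zeta_i\}_{i\ge1}$ be a smooth partition of unity on $\Omega\setminus Z$ with locally finite compact supports. Let $\tilde v_i$ be a mollification of $v$ at a radius smaller than $\min\{1,\frac12\dist(\supp\zeta_i,Z\cup\partial\Omega)\}$. Off $Z$, we have $\nabla v\T h/|h|\le-(c_1+1)$ almost everywhere, $\nabla v$ is locally bounded, and $h/|h|$ and $c_1$ are continuous. For a small enough radius we therefore have, on $\supp\zeta_i$,
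\[
\nabla\tilde v_i\T h\le-(c_1+\tfrac12)|h|,\qquad|\tilde v_i-v|\,(1+|\nabla\zeta_i|)\le2^{-i-1}\min\{1,\dist(\cdot,Z)\}.
\]
Define $u=\sum_i\zeta_i\tilde v_i$ off $Z$, and $u=v$ on $Z$. Then $|u-v|\le\min\{1,\dist(\cdot,Z)\}$, so $u\ge b$. Off $Z$, the function $u$ is smooth and
\[
\nabla u=\sum_i\zeta_i\nabla\tilde v_i+\sum_i(\tilde v_i-v)\nabla\zeta_i .
\]
The second sum has norm at most $1/2$, so $\dot u\le-c_1|h|$. On $Z$ both sides of this inequality vanish.

By the restriction on the radii and the local Lipschitz property of $v$, the first sum is bounded on $V\setminus Z$ for every closed ball $V\subset\Omega$. So $u-v$ is uniformly Lipschitz on the segments in $V$ that avoid $Z$. If a segment $[x,y]$ meets $Z$, then
\[
|(u-v)(x)|+|(u-v)(y)|\le\dist(x,Z)+\dist(y,Z)\le|x-y| .
\]
Hence $u$ is locally Lipschitz on $\Omega$.
\end{proof}

\paragraph*{Proof of Proposition~\ref{prop:smooth}}
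Necessity follows from Theorem~\ref{thm:identity}, since $H_\Gamma=\nabla^2f$ on $Z$. Conversely, assume $\nabla^2f\succeq\alpha G$ on $Z$. Each $p\in Z$ is then nondegenerate, so $|x-p|\le C|\nabla f(x)|$ near $p$, and \eqref{eq:slope} holds. By Lemma~\ref{lem:global}, $Z=\phi_\infty(\Omega)$ is connected. Being discrete, it is a single point. Choose affine coordinates in which this point is $0$ and $G(0)=I$.

We first correct $G$ to first order. Write $H_0=\nabla^2f(0)$ and
\[
H(x)-\alpha G(x)=S+S_1(x)+O(|x|^2),
\]
where $S=H_0-\alpha I\succeq0$ and $S_1$ is linear in $x$ with symmetric values. Let $X(x)=-2S_1(H_0^{-1}x)$, and let $M_0$ be a smooth metric on $\Omega$ equal to $G+X$ near $0$. Since $h=-H_0x+O(|x|^2)$, we have $\dot X=2S_1(x)+O(|x|^2)$. Using also $A=-H_0+O(|x|)$,
\begin{align*}
Q_{M_0}+2\alpha M_0&=-2(H-\alpha G)+\dot X+A\T X+XA+2\alpha X\\
&=-2S-SX-XS+O(|x|^2)\\
&=-2\big(I+\tfrac12X\big)S\big(I+\tfrac12X\big)+O(|x|^2).
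\end{align*}
Hence $Q_{M_0}+2\alpha M_0\preceq2qM_0$ on $\Omega$, for a continuous $q\ge0$ with $q=O(|x|^2)$ at $0$.

Since $-\dot f=\nabla f\T G^{-1}\nabla f$ is comparable to $|x|^2$ near $0$, there is a constant $a>0$ with $q+a\dot f\le0$ near $0$. Choose a smooth $b$, constant near $0$, such that $e^{2b}M_0$ is complete. Choose a smooth $\chi$ that vanishes near $0$ and satisfies $\chi\ge\max\{q+a\dot f,|\dot b|\}$. The function $v_2$ defined by \eqref{eq:v2} is now $C^\infty$, and $v_2\ge b-b(0)$. Set
\[
u=a\,(f-f(0))+b(0)+v_2 .
\]
All trajectories converge to $0$, so $f\ge f(0)$ and $u\ge b$. Moreover $\dot u=a\dot f-\chi\le-q$. By \eqref{eq:conformal}, the system contracts at rate $\alpha$ in the complete $C^\infty$ metric $e^{2u}M_0$.\hfill$\square$

\end{document}
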